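# Uniform Equilibrium Existence and Computation in Hidden Stochastic Games with Trembling Hands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study long-run equilibria of finite general-sum stochastic games in which the state is hidden and all actions and signals are public. These games may have no uniform equilibrium, and their long-run payoffs cannot be approximated even with one player. We show that both obstacles to finding an approximate equilibrium disappear if every action must be played with probability at least a fixed $\epsilon>0$. This holds for any number of players, with no assumption on the transitions.

We prove a folk theorem: the limits of approximate Nash payoffs of patient games are exactly the subgame-perfect uniform equilibrium payoffs, and we characterize this nonempty set. For rational data, a uniform $\delta$-equilibrium can be computed. It is valid beyond a horizon that is polynomial in $1/\delta$ and doubly exponential in a polynomial of the number of states. Subgame perfection, however, cannot be attained algorithmically. There is a two-player game in which, for $\epsilon\le1/20$ and a fixed small $\delta$, even the first move of a subgame-perfect uniform $\delta$-equilibrium cannot be computed from the prior.

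## Introduction

An agent acting in the physical world does not always do what it intends. Selten (1975) models this by a perturbed game, in which each action has a minimum probability. Farina and Gatti (2017) expressed this perturbation by the linear sequence-form constraints $r(qa)\ge\epsilon\,r(q)$. They deduced that, in two-player game trees, equilibria under execution uncertainty and extensive-form perfect equilibria are no harder to find than Nash equilibria. The same is known for other refinements (Miltersen and Sørensen 2010; Zhang et al. 2026). These results require the interaction to be written down as a finite tree. We ask what execution uncertainty does when the horizon is long or unknown.

Our setting is that of *hidden stochastic games*, the multiplayer version of POMDPs with public actions and signals. The usual long-run solution is the *uniform equilibrium*, a single profile that is an approximate equilibrium for all long horizons. Without trembles, the general picture is negative. Ziliotto (2016) gave a zero-sum game with no limit value, and hence no uniform equilibrium payoff. Renault and Ziliotto (2020) gave a general-sum game in which no selection of discounted equilibrium payoffs converges. Even with one player, the long-run value cannot be approximated (Madani, Hanks, and Condon 2003).

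The closest positive results restrict the dynamics. Yamamoto (2019), extending Dutta (1995), proves a folk theorem for exact discounted equilibria under conditions that make long-run payoffs independent of the prior. Chatterjee et al. (2026) prove that zero-sum games satisfying a Doeblin condition have a uniform value, again independent of the prior, and approximate it given the parameters of the condition. A recent preprint (arXiv:2612.34725) treats multiplayer games with Borel payoffs under a weak communication assumption.

We make no assumption on the dynamics, and show that any positive tremble suffices. The table summarizes the situation, with (∗) marking the results of this paper.

| Hidden stochastic games | No trembles | Fixed tremble $\epsilon>0$ |
|---|---|---|
| A uniform equilibrium payoff always exists | No | Yes, subgame perfect (∗) |
| Limits of Nash payoffs are uniform equilibrium payoffs | Not always | Always (∗) |
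| Computing a uniform $\delta$-equilibrium and its payoff | Impossible | Possible (∗) |
| Computing a subgame-perfect one | Impossible | Impossible for $\epsilon\le1/20$ (∗) |

Two of our results may be of independent interest. The first describes the beliefs of an arbitrary finite hidden Markov model driven by trembling players (Theorem 1). Trembles do not make beliefs ergodic, but they bring them, at a polynomial rate, close to invariant sets on which long-run values are constant. The second is that, in a finitely described game that is absorbed at a geometric rate, finding a Nash equilibrium can be trivial while finding a perfect one is impossible (Theorem 4 and Remark 1). Zhang et al. (2026) found a gap of the NP-hardness kind for proper equilibria of polytope games. Omitted proofs are in the Appendix.

## Preliminaries

A hidden stochastic game $\Gamma$ has $N$ players, a set $K$ of $d$ states, action sets $A_i$, and a set of signals, all finite. The first state is drawn from a prior $p\in X=\Delta(K)$. At each stage, in state $k$, the players simultaneously choose an action profile $a$, and player $i$ receives $u^i(k,a)\in[0,1]$. The next state $k'$ and a signal $o$ are drawn with probability $q(k',o\mid k,a)$. All players observe the *letter* $s=(a,o)$ and nothing else. A *history* $h$ is a word of letters, of length $|h|$.

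**Definition 1.** Let $0<\epsilon\le1/\max_i|A_i|$. In the *perturbed game* $\Gamma(\epsilon)$, a strategy $\pi_i$ maps each history to a mixed action that gives every action probability at least $\epsilon$. Players randomize independently.

Unless stated otherwise, all mixed actions and strategies, including deviations, obey this bound.

Vectors indexed by $K$ are rows, and $|z|$ is the sum of the absolute values of the entries of $z$. Let $M_{(a,o)}(k,k')=q(k',o\mid k,a)$, and let $M_h$ be the product of these matrices along $h$. A history is *possible* from $x\in X$ if $xM_h\neq0$, and it then leads to the belief $x\cdot h=xM_h/|xM_h|$. We write $x_t$ for the belief after $t$ stages. Given two priors $x,y$, the beliefs $x_t,y_t$ are their updates along the same history. A set $Z\subseteq X$ is *invariant* if it is closed under possible updates.

Under a profile $\pi$, history $h$ has probability $r(h)|xM_h|$, where $r(h)\ge\epsilon^{N|h|}$ is the product of the players' realization plans. For every real vector $z$ and every prefix-free set $P$ of histories, the triangle inequality gives

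$$\sum_{h\in P}r(h)\,|zM_h|\le|z|. \tag{1}$$

We replace the payoff vector of stage $t$ by its conditional expectation $u_t=\sum_kx_{t-1}(k)u(k,a_t)$, which is public. Let $\gamma_n(x,\pi)$ be the expected average of $u_1,\dots,u_n$. Each coordinate is 1-Lipschitz in $x$.

**Definition 2.** A profile $\pi$ is a *uniform $\delta$-equilibrium with payoff $\gamma$* if there is $n_0$ such that, for all $n\ge n_0$, all $i$ and all $\pi_i'$,

$$\gamma_n^i(p,\pi)\ge\gamma^i-\delta,\qquad \gamma^i_n(p,\pi'_i,\pi_{-i})\le\gamma^i+\delta .$$

It is *subgame perfect* if its continuation after every possible history $h$ is a uniform $\delta$-equilibrium from $p\cdot h$, with some payoff and the same $n_0$. A vector $\gamma$ is a *(subgame-perfect) uniform equilibrium payoff* if such a profile exists for every $\delta>0$.

A *clock* is a nonincreasing sequence $\omega$ of nonnegative weights with sum one. It defines the payoff $\gamma_\omega=\mathbb E\sum_t\omega_tu_t$. Finite horizons and discounting are special cases, and players are patient when $\omega_1$ is small. Summation by parts gives

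$$\gamma_\omega=\sum_n n(\omega_n-\omega_{n+1})\,\gamma_n . \tag{2}$$

This convex combination puts weight at most $n_0\omega_1$ on $n<n_0$. A uniform $\delta$-equilibrium is therefore a $3\delta$-Nash equilibrium for every sufficiently patient clock.

**Definition 3.** Let $F(x)$ be the set of limit points of vectors $\gamma_\omega(x,\pi)$ as $\omega_1\to0$, where $\pi$ may vary with $\omega$. Let

$$w^i(x)=\liminf_{\omega_1\to0}\ \inf_{\pi_{-i}}\sup_{\pi_i}\gamma^i_\omega(x,\pi).$$

The set of *feasible and individually rational* payoffs at $x$ is $W(x)=\{\gamma\in F(x):\gamma\ge w(x)\}$.

Throughout, $O(\cdot)$ hides factors polynomial in $N$. The letter $C$ denotes constants that depend only on $\Gamma$ and $\epsilon$, and may change from line to line. If the transition probabilities are multiples of $1/Q$, each of them satisfies

$$C\le\big(2NQ\,\epsilon^{-N}\big)^{2^{bd^2}} \tag{3}$$

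for an absolute constant $b$. Indeed, they are built from determinants of order at most $d^2$ and from probabilities of paths of length at most $2^{d^2}$.

## Beliefs in Perturbed Games

We first note that trembles need not erase the prior.

**Example 1.** There are two states, one player and one signal. The player may keep the state or swap it, and earns 1 in the first state. For every $\epsilon$, each pair $\{(\alpha,1-\alpha),(1-\alpha,\alpha)\}$ is invariant. For $\epsilon<1/2$, the long-run value depends on $\alpha$.

We will show that this is typical: eventually the belief is close to a fixed mixture of components that observations cannot tell apart. We start with two elementary lemmas. The second is a form of the bound of Hoffman (1952).

**Lemma 1.** *Let $f:X\to[0,2]$ be 1-Lipschitz. For every profile and stopping time $\sigma$, with the convention $f(x_\infty)=0$,*

$$|\mathbb E_xf(x_\sigma)-\mathbb E_yf(y_\sigma)|\le4|x-y|.$$

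*In particular, $\mathbb E_x\operatorname{dist}(x_\sigma,Z)\le4\operatorname{dist}(x,Z)$ for every nonempty invariant $Z$.*

**Lemma 2.** *For every real matrix $G$ there is $\kappa$ such that each vector $v\ge0$ admits $v'$ with $0\le v'\le v$, $v'G=0$ and $|v-v'|\le\kappa|vG|$. If $G$ has $j$ rows and integer entries of absolute value at most $R\ge1$, one can take $\kappa=(jR)^j$.*

Call $z$ *null* if $zM_h\mathbf 1=0$ for all $h$. Two beliefs with null difference induce the same law on histories. The spans of $\{M_h\mathbf 1:|h|\le j\}$ increase strictly until they stabilize. So there is a set $H$ of at most $d$ words, each shorter than $d$, such that

$$\|z\|_H=\sum_{h\in H}|zM_h\mathbf 1|$$

vanishes exactly on null vectors. Note that $\|z\|_H\le d|z|$.

Let $k\cdot h$ be the support of row $k$ of $M_h$. A state is *recurrent* if it is reachable from every state that is reachable from it. A set of states is *simple* if it lies in $k\cdot h$ for some recurrent $k$ and some $h$. Updating preserves simple supports.

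Two states *merge* if $k\cdot h\cap k'\cdot h\ne\emptyset$ for some $h$. Taking a shortest path in the graph of pairs and prolonging it, we may assume $|h|=d^2$. Let $\mu(z)$ be the maximum of $\min\{z(k),-z(k')\}$ over merging pairs with $z(k)>0>z(k')$, and $0$ if there is no such pair.

The next lemma says that a vector with simple support is either visible in the signals or subject to cancellation.

**Lemma 3.** *If $z$ has simple support, then $|z|\le C(\|z\|_H+\mu(z))$.*

*Proof.* We first show that a null vector $z$ with simple support and $\mu(z)=0$ is zero. Suppose not, and let $z^+,z^-$ be its positive and negative parts. For every word $g$, the vectors $z^+M_g$ and $z^-M_g$ have equal mass and disjoint supports. In particular $z^+\ne0$.

Let $\operatorname{supp}z\subseteq k\cdot h$ with $k$ recurrent. Choose $h'$ leading from a state of $\operatorname{supp}z^+$ to $k$, and put $g=hh'$. Then $k\in k\cdot g$, so the sets $k\cdot g^j$ increase with $j$. Let $S_j^\pm$ be the support of $z^\pm M_{h'g^j}$. We have $k\cdot g^j\subseteq S_j^+$, so $S_j^+$ is nonempty, and hence so is $S_j^-$. For $j<j'$,

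$$S_j^-\subseteq k\cdot g^{j+1}\subseteq k\cdot g^{j'}\subseteq S^+_{j'},$$

so $S_j^-$ and $S_{j'}^-$ are disjoint. This gives infinitely many disjoint nonempty subsets of $K$, a contradiction.

For general $z$, obtain $z'$ by zeroing the entries of absolute value at most $\mu(z)$. Then $\mu(z')=0$ and $|z-z'|\le d\mu(z)$. Apply Lemma 2 to the absolute values of $z'$, absorbing the signs into the matrix with columns $M_h\mathbf 1$, $h\in H$. We get a null vector $z''$, whose nonzero entries have the signs of $z'$, with $|z'-z''|\le C\|z'\|_H$. By the first part, $z''=0$. Thus $|z|\le d\mu(z)+C(\|z\|_H+d^2\mu(z))$. ∎

The following lemma is a quantitative form of filter stability. The idea of combining convergence of predictions with contraction in the unobservable directions comes from van Handel (2009); see also Chigansky and van Handel (2010). Here Lemma 3 supplies the contraction without any hypothesis on the model.

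**Lemma 4.** *Let $x,y\in X$ and $x\ge\theta y$ with $\theta>0$. After a history $h$ of length $t$, put $\lambda_t=\theta|yM_h|/|xM_h|$ and $z_t=\lambda_t(y_t-x_t)$, with $z_t=0$ if $\lambda_t=0$. For every profile and every $T\ge1$:*

*(a) $\frac1T\sum_{t<T}\mathbb E_x\|z_t\|_H\le C/\sqrt T$;*

*(b) if $x$ has simple support, $\frac1T\sum_{t<T}\theta\,\mathbb E_y|y_t-x_t|\le C/\sqrt T$.*

*Proof.* Let $L=d^2$ and $\Delta_t=\mathbb E_x|\lambda_{t+L}-\lambda_t|$. Under $\mathbb P_x$, the process $\lambda_t$ is a martingale in $[0,1]$. Orthogonality of its increments gives $\sum_t\Delta_t^2\le L$, so $\sum_{t<T}\Delta_t\le\sqrt{LT}$.

If the history continues with a word $g$ of length $j$, the definitions give

$$z_tM_g=|x_tM_g|\,\big(z_{t+j}+(\lambda_{t+j}-\lambda_t)\,x_{t+j}\big), \tag{4}$$

where both sides are zero if $g$ is impossible. Multiplying by $\mathbf 1$ yields $z_tM_g\mathbf 1=|x_tM_g|(\lambda_{t+j}-\lambda_t)$. Each $g\in H$ has conditional probability at least $\epsilon^{Nd}|x_tM_g|$, and $\mathbb E_x|\lambda_{t+j}-\lambda_t|$ is nondecreasing in $j$. Hence $\mathbb E_x\|z_t\|_H\le d\epsilon^{-Nd}\Delta_t$, which proves (a).

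For (b), let $\beta$ be $\epsilon^N$ times the least positive transition probability. Apply (1) to $z_t$ and the continuations of length $L$. Along a word merging the pair that attains $\mu(z_t)$, positive and negative mass cancel, so the inequality has slack at least $\beta^L\mu(z_t)$. By (4),

$$\mathbb E_x|z_{t+L}|\le\mathbb E_x|z_t|-\beta^L\,\mathbb E_x\mu(z_t)+\Delta_t .$$

Summing gives $\beta^L\sum_{t<T}\mathbb E_x\mu(z_t)\le2L+\sqrt{LT}$. The support of $z_t$ lies in that of $x_t$, which is simple. Lemma 3 and (a) now give $\sum_{t<T}\mathbb E_x|z_t|\le C\sqrt T$. Finally, $\mathbb E_x|z_t|=\theta\,\mathbb E_y|y_t-x_t|$. ∎

We now construct the limiting sets. For nonempty $I\subseteq K$, consider the polytope of $I\times K$ matrices whose rows are beliefs with pairwise null differences. A *bundle* is a point $B$ of this polytope whose rows all have simple supports. All beliefs $\alpha B$, with $\alpha\in\Delta(I)$, induce the same law on histories. Updating each row gives a bundle $B\cdot h$, and $(\alpha B)\cdot h=\alpha(B\cdot h)$.

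An *atom* is a bundle that is a vertex of the polytope. Subsets of simple sets are simple, so every bundle is a convex combination of atoms. A vertex is determined by its support, so for each $I$ there are at most $J=2^{d^2}$ atoms. If a bundle $B$ and an atom $E$ satisfy $B\ge\theta E$, then Lemma 4(b), applied to each row, gives

$$\frac1T\sum_{t<T}\theta\,\mathbb E_{\alpha E}|\alpha B_t-\alpha E_t|\le\frac C{\sqrt T}. \tag{5}$$

Draw an edge $E\to E'$ with label $s$ if $\operatorname{supp}E'\subseteq\operatorname{supp}EM_s$. Let $\theta_0$ be the least positive entry of any matrix $EM_s$. Then $EM_s\ge\theta_0E'$ along every edge, and $\theta_0\ge1/C$ by Cramer's rule. A *closed class* is a strongly connected component of this graph with no outgoing edge.

**Definition 4.** Given $I$, $\alpha\in\Delta(I)$ and a closed class $R$, the corresponding *cell* is

$$Z=\{\alpha B: B\text{ is a bundle in the convex hull of }R\}.$$

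We write $\rho(x)$ for the distance from $x$ to the union of all cells.

Cells are nonempty and compact. They are invariant because, for $E\in R$, the bundle $E\cdot s$ is a convex combination of successors of $E$. In Example 1, the cells are the invariant pairs.

Given a stage payoff with values in $[0,1]$, an *$m$-stage value* $V_m(x)$ is its expected average over $m$ stages from $x$, optimized either by $\max_\pi$ or by $\min_{\pi_{-i}}\max_{\pi_i}$ for some $i$.

**Theorem 1.** *In every perturbed hidden stochastic game:*

*(a) $\mathbb E_x\rho(x_t)\le Ct^{-1/4}$ for all $x$, all profiles and all $t\ge1$;*

*(b) every $m$-stage value varies by at most $Cm^{-1/3}$ on each cell.*

*Proof of (a).* Let $X_0=X$. Let $X_1$ consist of the beliefs supported on recurrent states, $X_2$ of the beliefs $\alpha B$ with $B$ a bundle, and let $X_3$ be the union of the cells. These sets are nonempty and invariant. We show, for $j=0,1,2$, every $x\in X_j$ and every profile, that

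$$\mathbb E_x\operatorname{dist}(x_t,X_{j+1})\le CT^{-1/4}\quad\text{for some }t\le2T.$$

By Lemma 1, such a bound then holds for all $t\ge2T$. It also holds for arbitrary $x$, with the additional term $4\operatorname{dist}(x,X_j)$. Applying the three bounds in succession proves (a).

**From $X_0$ to $X_1$.** From any state, a recurrent state is reached within $d$ stages with probability at least $\beta^d$. So the expected weight of $x_T$ on the other states is at most $C/T$.

**From $X_1$ to $X_2$.** For each $k\in\operatorname{supp}x$, apply Lemma 4(a) with $y$ the point mass at $k$ and $\theta=x(k)$. We obtain $x_t=\sum_k\lambda_t^ky_t^k$, where each $y_t^k$ has simple support. The expectation of $S_t=\sum_k\|z_t^k\|_H$ is at most $C/\sqrt T$ for some $t<T$.

Let $I=\{k:\lambda_t^k\ge T^{-1/4}/d\}$, which is nonempty. For $k\in I$ we have $\|y^k_t-x_t\|_H\le dT^{1/4}S_t$. Regard the matrix $Y=(y_t^k)_{k\in I}$ as a vector. Lemma 2 gives $0\le Y'\le Y$ with null row differences and $|Y-Y'|\le CT^{1/4}S_t$.

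If $|Y-Y'|<1$, the rows of $Y'$ have a common positive mass. Normalizing them gives a bundle within $2|Y-Y'|$ of $Y$. Discarding the weights outside $I$, we get

$$\operatorname{dist}(x_t,X_2)\le2T^{-1/4}+2|Y-Y'|.$$

This inequality is trivial if $|Y-Y'|\ge1$. Taking expectations gives the claim.

**From $X_2$ to $X_3$.** For each atom $E$ and letter $s$, write $EM_s=\sum_{E'}\hat M_s(E,E')E'$, summing over the edges with label $s$, with all coefficients at least $\theta_0/J$. To do so, first subtract $\theta_0E'/J$ for each such $E'$. The remainder is a nonnegative multiple of a bundle, and we decompose it into atoms.

Comparing row masses gives $\sum_{o,E'}\hat M_{(a,o)}(E,E')=1$. So $\hat M$ defines a hidden chain on atoms. Started from a decomposition of $B$, it induces the same law on histories as $\alpha B$, and its posterior $\xi_t$ satisfies $B_t=\sum_E\xi_t(E)E$. From any atom, it enters a closed class within $J$ stages with probability at least $(\epsilon^N\theta_0/J)^J$. Hence the expected weight of $\xi_T$ outside closed classes is at most $C/T$.

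Condition on the first $T$ stages. The law of the continuation is $\sum_E\xi_T(E)\mathbb P_{\alpha E}$. If $E$ is in a closed class, the updates of $\alpha E$ stay in a cell, and (5) applies with $\theta=\xi_T(E)$. So the average of $\mathbb E\rho(x_t)$ over $T\le t<2T$ is at most $C/T+JC/\sqrt T$. ∎

*Proof of (b).* Write $V=V_m$. Since histories are public, both kinds of value are computed by backward induction. Optimizing $\mathbb E_xV(x_1)$ over one stage gives the value for the average of stages $2,\dots,m+1$, which is within $1/m$ of $V(x)$.

It follows that, for any $x,x'$, there is a single profile such that, for all $t$,

$$V(x)\le\mathbb E_xV(x_t)+t/m,\qquad V(x')\ge\mathbb E_{x'}V(x'_t)-t/m. \tag{6}$$

In the max case, play the one-stage maximizer at $x_t$. In the minmax case, let the opponents play their one-stage minimizer at $x_t'$, and let $i$ best respond to it at $x_t$. If one of the beliefs is undefined, the corresponding choice is arbitrary.

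Let $V^+$ and $V^-$ be the maximum and minimum of $V$ on the cell given by $\alpha$ and $R$, attained at $\alpha B^+$ and $\alpha B^-$. Fix $E\in R$ and let $\theta=(\epsilon^N\theta_0)^J/J$. Each $B^\pm$ dominates $1/J$ times some atom of $R$. A path from that atom to $E$ gives a word $h^\pm$ of length less than $J$. This word has probability at least $\theta$ under every profile, and $B^\pm\cdot h^\pm\ge\theta E$.

Put $x=\alpha B^+\cdot h^+$ and $x'=\alpha B^-\cdot h^-$. Apply (6) to $\alpha B^\pm$ at times $|h^\pm|$. Since the cell is invariant,

$$V(x)\ge V^+-\frac J{\theta m},\qquad V(x')\le V^-+\frac J{\theta m}.$$

Now use the profile of (6) for $x,x'$, and let $y=\alpha E$. Since $\mathbb P_x\ge\theta\,\mathbb P_y$,

$$\mathbb E_xV(x_t)\le(1-\theta)V^++\theta\,\mathbb E_yV(y_t)+\theta\,\mathbb E_y|x_t-y_t|.$$

The symmetric lower bound holds for $x'$. Subtracting, averaging over $t<T$ and using (5), we obtain

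$$\theta(V^+-V^-)\le\frac{2J}{\theta m}+\frac{2T}m+\frac C{\sqrt T}.$$

Take $T=\lceil m^{2/3}\rceil$. ∎

## A Folk Theorem

Near a cell, the game resembles a repeated game. We measure how far a vector is from being feasible and individually rational over $m$ stages. Let $F_m(x)$ be the convex hull of the vectors $\gamma_m(x,\pi)$, let $w^i_m(x)$ be the $m$-stage minmax of player $i$, and put

$$D_x(\gamma)=\min_{v\in F_m(x)}\|\gamma-v\|_2+\sum_i\max\{w_m^i(x)-\gamma^i,0\}.$$

This function is convex. It vanishes at any Nash payoff of the $m$-stage game, and such a payoff exists by backward induction.

**Lemma 5.** *For every cell $Z$ and all beliefs $x,y$:*

*(a) $\sup_\gamma|D_x(\gamma)-D_y(\gamma)|\le Cm^{-1/3}+O(\operatorname{dist}(x,Z)+\operatorname{dist}(y,Z))$;*

*(b) $D_x(\gamma)\le Cm^{-1/3}+O(\operatorname{dist}(x,Z))$ for all $\gamma\in W(x)$.*

Fix $\delta\le1/2$ with $1/\delta$ an integer. Let $m$ be the least integer with $Cm^{-1/3}\le\delta^3$, for the constant of Lemma 5.

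Subgame perfection creates a difficulty. If the payoff pursued by the players jumped at some threshold of beliefs, a player close to the threshold could profit by pushing the belief across it. We therefore choose this payoff continuously. Given a *center* $c\in[0,1]^N$, define the *target*

$$\tau(x)=\operatorname*{argmin}_{\gamma\in[0,1]^N}\ D_x(\gamma)+\delta\|\gamma-c\|_2^2 .$$

It satisfies

$$D_x(\tau(x))\le N\delta,\qquad\delta\|\tau(x)-c\|_2^2\le D_x(c),\qquad\delta\|\tau(x)-\tau(y)\|_2^2\le\sup|D_x-D_y|. \tag{7}$$

The first two inequalities follow by comparison with a Nash payoff and with $c$. The third follows by adding the strong convexity inequalities at the two minimizers.

Suppose $\rho(x)<\delta^4$. By Lemma 1, under any profile, the belief stays within $\delta^3$ of one fixed cell forever with probability at least $1-4\delta$. On that event, Lemma 5(a) and (7) give

$$\|\tau(x_t)-\tau(x)\|_2=O(\delta)\quad\text{and}\quad w_m^i(x_t)\le\tau^i(x)+O(\delta)\qquad\text{for all }t,i. \tag{8}$$

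We enforce the target by a *review profile*, which combines the steering rule of Blackwell (1956) with reviews in the style of Radner (1985). Let $\ell=Nm^3/\delta^4$ and $\ell'=m\ell/\delta$. Play proceeds in cycles. A cycle consists of a round of $\ell$ stages, possibly followed by a punishment of $\ell'$ stages. Both are divided into blocks of $m$ stages.

**Plans.** Suppose block $j$ of a round starts at belief $y$. Let $\bar v_j$ be the point of $F_m(y)$ nearest to $\tau(y)$, which is within $N\delta$ of it by (7). The players follow an $m$-stage profile, the *plan*, whose payoff $v_j$ from $y$ satisfies

$$\Big\langle v_j-\bar v_j,\ \sum_{j'<j}(v_{j'}-\bar v_{j'})\Big\rangle\le0 .$$

A plan exists because $\bar v_j$ is a convex combination of payoffs of profiles. Expanding squares shows that, along every play of a round,

$$\Big\|\sum_j(v_j-\bar v_j)\Big\|_2\le\sqrt{N\ell/m}\le\delta\ell/m. \tag{9}$$

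**Scores.** Consider the expectation, under the plan, of player $i$'s total payoff in the block. Her *gain* at a stage is this expectation given the history and her current action, minus the same expectation given the history alone. Gains are public and lie in $[-m,m]$. Her *score* is the sum of her gains in the round.

**Punishments.** If some score exceeds $\delta\ell$ at the end of the round, the lowest-numbered such player is punished. In each block of the punishment, the others play $m$-stage minmax strategies against her from the current belief, while she plays uniformly.

**Lemma 6.** *Suppose the review profile is in force, at any point of a cycle, and the current belief $x$ has $\rho(x)<\delta^4$. For every stopping time $\sigma\le n$, the quantity $\mathbb E\sum_{t=1}^{\sigma}(u^i_t-\tau^i(x))$ is at most $O(\delta n+\ell')$ if all players other than $i$ conform. It is at least $-O(\delta n+\ell')$ if everybody conforms.*

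*Proof.* The gains of a conforming player are martingale differences, whatever the others do. By Chebyshev's inequality, her score exceeds $\delta\ell$ with probability at most $m^2/(\delta^2\ell)=\delta^2/(Nm)$. So the expected time spent punishing conforming players is at most $\delta\ell$ per cycle. Over the cycles that begin within $n$ stages, it is at most $\delta(n+\ell)$.

Discard the rest of the current cycle, and extend $\sigma$ to the end of the cycle in which it falls. This changes the sum by $O(\ell')$. Whether a block is counted is now known when it starts.

Suppose all players other than $i$ conform. Within a block of a round, the plan's conditional expectation of her block payoff, minus her accumulated gains, is a martingale. We therefore do not decrease her expected total by replacing her payoff in each block with:

- $mv_j^i$ plus her gains, in block $j$ of a round;
- $m\,w^i_m(y)$, in a block that starts at belief $y$ and punishes her;
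- $m$, in a block that punishes another player.

Her score is at most $\delta$ times the length of the cycle. Indeed, either it is at most $\delta\ell$, or there is a punishment and the score is at most $m\ell=\delta\ell'$. The blocks of the third kind were bounded above.

When (8) holds, (9) shows that the remaining terms exceed $\tau^i(x)$ by $O(\delta)$ per stage on average. When (8) fails, which has probability at most $4\delta$, they exceed it by at most 1 per stage. This proves the upper bound.

If everybody conforms, replace her block payoffs by $mv_j^i$ in rounds and by $0$ in punishments. This does not increase her expected total, and the same estimates give the lower bound. ∎

Away from the cells, single actions have lasting effects, and we need one-stage incentive constraints. Let $U$ assign a vector in $[0,1]^N$ to each possible history. A pair $(\pi,U)$ is *balanced at $h$* if $\pi(h)$ is a Nash equilibrium, with payoff $U(h)$, of the perturbed one-shot game

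$$a\mapsto\sum_o|(p\cdot h)M_{(a,o)}|\;U(h(a,o)).$$

This is an undiscounted form of self-generation (Abreu, Pearce, and Stacchetti 1990).

**Theorem 2.** *For every hidden stochastic game, every prior $p$ and every admissible $\epsilon>0$, the following are equivalent in $\Gamma(\epsilon)$.*

1. *$\gamma$ is a subgame-perfect uniform equilibrium payoff.*
2. *$\gamma$ is a uniform equilibrium payoff.*
3. *$\gamma$ is a limit of payoffs of $\delta_k$-Nash equilibria for clocks $\omega^k$, where $\delta_k\to0$ and $\omega_1^k\to0$.*
4. *$\gamma=U(\varnothing)$ for a pair $(\pi,U)$ that, at every possible history $h$, is balanced and has $U(h)\in W(p\cdot h)$.*

*At least one vector $\gamma$ satisfies these conditions.*

*Proof.* Clearly 1 implies 2, and 2 implies 3. Any limit point of Nash payoffs of the $n$-stage games satisfies 3, which gives the last statement.

**3 implies 4.** Let $\pi^k$ be the equilibria. Let $U^k(h)$ be the continuation payoff after $h$, for the shifted and renormalized clock. Pass to a subsequence along which $\pi^k(h)\to\pi(h)$ and $U^k(h)\to U(h)$ for all possible $h$.

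A fixed possible history has probability at least $\epsilon^{N|h|}|pM_h|$ under every profile. So the continuation of $\pi^k$ after $h$ is a Nash equilibrium up to an error that tends to zero. Thus $U(h)\in W(p\cdot h)$. The weight of the current stage also tends to zero, so one-stage deviations give balance in the limit.

**4 implies 1.** We alternate between two modes.

A *search* lasts until $\rho(x_t)<\delta^5$. Let $T=\lceil(2C/\delta^5)^4\rceil$. By Theorem 1(a), from any belief and under any profile, a search ends within $T$ stages with probability at least $1/2$. Its expected remaining length is therefore at most $2T$.

A *review* starts when a search ends. It follows the review profile from the beginning of a cycle. It is abandoned for a new search as soon as $\rho(x_t)\ge\delta^4$.

Play begins with a search that follows the given pair $(\pi,U)$. If this search ends at history $h$, the center is set to $c=U(h)$ for the rest of the game. By Lemma 5(b) and (7), $\|\tau(p\cdot h)-U(h)\|_2=O(\delta)$.

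Each later search follows its own pair, also denoted $(\pi,U)$. This pair is balanced until the search ends, and at the end $U$ equals the target at the current belief. To obtain it, truncate the search at depth $k$, give unfinished leaves payoff zero, apply backward induction, and take a pointwise convergent subsequence as $k\to\infty$ (compare Fudenberg and Levine 1983).

Say that a history *supports* a vector $v$ if the following holds for all $n$ and $i$, up to an error $O(\delta n+\ell'+T)$. Over the next $n$ stages, player $i$'s expected total is at most $nv^i$ under any unilateral deviation, and at least $nv^i$ without deviation. There are three cases.

*At the start of a review,* with belief $x$, Lemma 1 shows that the review is ever abandoned with probability at most $4\delta$, under any profile. By Lemma 6, the history supports $\tau(x)$.

*At a history $h$ within a search,* $U^i$ is a bounded supermartingale until the search ends, under any deviation of $i$. Without deviation it is a martingale. When the search ends, $U$ is within $O(\delta)$ of the target. By optional stopping and the first case, $h$ supports $U(h)$.

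*Elsewhere in a review,* the belief $x$ satisfies $\rho(x)<\delta^4$. Lemma 6 covers the stages until the review is abandoned or stage $n$ is reached. If it is abandoned at $h'$, the second case covers the remaining stages, with the vector $U(h')$. This vector is the conditional expectation of the target at the end of the new search. Apply (8) to the profile that follows the deviation until $h'$ and conforms afterwards. It shows that the expectation of $\|U(h')-\tau(x)\|_2$, taken over the event of abandonment, is $O(\delta)$. So the history supports $\tau(x)$.

Thus every possible history supports a vector, and the empty history supports $\gamma$. With $n_0=(\ell'+T)/\delta$, the profile is a subgame-perfect uniform $O(\delta)$-equilibrium with payoff $\gamma$. Since $\delta$ can be arbitrarily small, 1 follows. ∎

## Computation of Uniform Equilibria

The review profile does not refer to the cells. If subgame perfection is not required, we can simply wait until the belief is likely to be near one. This reduces the problem to a finite perturbed tree.

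**Theorem 3.** *There is an algorithm that, given a hidden stochastic game with rational data and prior, an admissible rational $\epsilon>0$ and a rational $\delta\in(0,1)$, computes a uniform $\delta$-equilibrium of $\Gamma(\epsilon)$ and its payoff. The profile is output as a program that maps histories to mixed actions. One can take $n_0\le C\delta^{-42}$, with $C$ bounded as in (3).*

*Proof.* It suffices to obtain error $O(\delta)$ with $1/\delta$ an integer. Use the bound (3) as the value of $C$, and let $T=\lceil(C/\delta^5)^4\rceil$. By Theorem 1(a), $\rho(x_T)<\delta^4$ with probability at least $1-\delta$ under every profile.

Set $c=0$. Consider the perturbed $T$-stage tree in which the leaf $h$ pays $\tau(p\cdot h)$. Play a Nash equilibrium of this tree, with payoff $\gamma$, and then play the review profile forever.

By Lemma 6, player $i$'s $n$-stage average under a unilateral deviation is at most her payoff in the tree plus $O(\delta+(\ell'+T)/n)$. Her payoff in the tree is at most $\gamma^i$. Without deviation, the matching lower bound holds. So we may take $n_0=(\ell'+T)/\delta$. Since $m\le C\delta^{-9}$ and $\ell'=Nm^4/\delta^5$, this is at most $C\delta^{-42}$.

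Beliefs are rational. Targets, plans, gains, minmax strategies and equilibria of the tree are defined by first-order formulas over the reals in finitely many variables. They can therefore be selected exactly, as algebraic numbers, by a fixed decision procedure (Tarski 1951). ∎

Algorithm 1 summarizes the procedure. With two players, step 3 can use the linear complementarity problem of Farina and Gatti (2017), after rounding the leaf payoffs to within $\delta$.

> **Algorithm 1** (Find-Uniform-Equilibrium)
>
> 1. Compute $m$, $\ell$, $\ell'$ and $T$ from (3).
> 2. Build the $T$-stage tree and label each leaf $h$ with $\tau(p\cdot h)$.
> 3. Find a Nash equilibrium of the tree under the tremble $\epsilon$.
> 4. Return its payoff, and the profile that plays it and then switches to the review profile.

Theorem 2 says that subgame perfection costs nothing in terms of payoffs. Its proof, however, takes limits that are not effective, and we now show that this cannot be avoided. Counter machines were used by Ummels and Wojtczak (2011) to show that constrained equilibrium existence is undecidable in multiplayer stochastic games. Our statement concerns the search for any one equilibrium, and the counters are stored in the belief.

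**Theorem 4.** *There is a two-player hidden stochastic game, with rational data and two actions per player, such that the following holds for every $\epsilon\in[0,1/20]$.*

*(a) No algorithm, given a rational prior, approximates within $1/3$ the first-stage action probabilities of some subgame-perfect uniform $10^{-5}$-equilibrium.*

*(b) If $\epsilon>0$, no algorithm, given a rational prior, approximates some uniform equilibrium payoff within $1/7$ in each coordinate.*

*Proof.* Two-counter machines simulate Turing machines on suitably encoded inputs (Minsky 1967). So there is such a machine, with outputs $\pm1$, for which no decidable set contains all inputs with output $+1$ and no input with output $-1$. We may assume that it never decrements a zero counter and that its first instruction is not a halt. We use payoffs in $[-1,1]$, to be rescaled to $[0,1]$.

**The game.** The state consists of a publicly announced location and two hidden bits $b_1,b_2$ that never change. A belief *encodes* counters $(n_1,n_2)$ if the bits are independent and the odds of $b_j=1$ are $2^{n_j}$. "Ending with $v$" means entering an absorbing state that pays $v$. All other states pay zero.

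Each instruction $e$ has locations $P_e$, $P'_e$ and $P''_e$. If $e$ halts with output $\chi$, then $P_e$ ends with $(0,\chi)$. Otherwise the rules are as follows.

- At $P_e$, player 1 chooses. *Stop* ends with $(0,-1)$. *Go* ends with $(0,1)$ with probability $3/4$, and otherwise leads to $P'_e$.
- At $P'_e$, player 2 chooses. *Stop* ends with $(-1,0)$. *Go* ends with $(1,0)$ with probability $3/4$, and otherwise leads to $P''_e$.
- If $e$ increments counter $j$ and is followed by $e'$, then $P''_e$ leads to $P_{e'}$ with probability $2/3$ if $b_j=1$, and $1/3$ if $b_j=0$. Otherwise it ends with $(0,0)$. For a decrement, the two probabilities are exchanged. Continuing thus doubles or halves the odds.
- If $e$ tests counter $j$, then player 1 announces *zero* or *positive* at $P''_e$. With probability $1/49$, play moves to $P_{e'}$, where $e'$ is the announced branch. Otherwise it ends with $(0,0)$ after *zero*, and with $(b_j-7/12,\,0)$ after *positive*.

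**Incentives.** Each stage ends the game with probability at least $1/3$. So average payoffs after a history $h$ converge to the expected final payoff $U(h)$.

Fix a subgame-perfect uniform $10^{-5}$-equilibrium. On the present scale, no deviation improves $U^i(h)$ by more than $4\cdot10^{-5}$. If one action is worse than the other by at least $1/1000$, it therefore has probability at most $\epsilon+0.04<1/10$.

Suppose that a possible history is at $P_e$, and that its belief encodes counters from which the machine, started at $e$, halts with output $\chi$. We claim that $\chi U^2\ge1/3$ there. We use induction on the number of remaining steps. The claim is clear for a halt. All bounds below hold whichever action the inactive player takes.

At $P''_e$, an increment or a decrement gives $\chi U^2\ge1/9$. At a test, the probability of $b_j=1$ is $1/2$ if the counter is zero, and at least $2/3$ otherwise. So the true announcement is better for player 1 by at least $\frac{48}{49}\cdot\frac1{12}-\frac2{49}=\frac2{49}$. Hence

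$$\chi U^2\ge\frac1{49}\Big(\frac9{10}\cdot\frac13-\frac1{10}\Big)=\frac1{245}.$$

At $P'_e$, player 2 therefore prefers *go* if $\chi=1$ and *stop* if $\chi=-1$, by at least $1/980$. Player 1 gets at least $1/2$ after *go*, and $-1$ after *stop*. In both cases $\chi U^1\ge\frac9{10}\cdot\frac12-\frac1{10}>\frac13$.

At $P_e$, player 1 in turn prefers *go* if $\chi=1$ and *stop* if $\chi=-1$, by at least $1/12$. The same calculation gives $\chi U^2\ge1/3$, proving the claim.

**Conclusion.** Let the prior encode an input of the machine. Player 1 initially plays *go* with probability at least $9/10$ if the output is $+1$, and at most $1/10$ if it is $-1$. An algorithm as in (a) would thus give a decidable separating set.

For $\epsilon>0$, every uniform equilibrium payoff is subgame perfect by Theorem 2. After rescaling, its second coordinate is at least $2/3$ if the output is $+1$, and at most $1/3$ if it is $-1$. An algorithm as in (b) would also give a separating set. ∎

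**Remark 1.** Evaluate this game by its final payoffs. Without trembles, always stopping is an exact Nash equilibrium for every prior that encodes an input. With trembles, exact Nash equilibria exist by truncation, and they are subgame perfect because every possible history is reached. The proof applies to them, and hence to their limit points as $\epsilon\to0$. So the perfect equilibria selected by uniform trembles, which Farina and Gatti (2017) compute in finite trees, have an uncomputable first move here.

## Conclusion and Future Work

Any fixed amount of publicly observed execution uncertainty gives finite hidden stochastic games a long-run equilibrium theory. Uniform equilibrium payoffs exist, obey a folk theorem, and can be supported by subgame-perfect profiles. Approximate uniform equilibria are computable, whereas subgame-perfect ones are not.

We have not determined the exact complexity of the problem solved in Theorem 3, or whether the double exponential in (3) is necessary. It would also be interesting to know which forms of private information are compatible with Theorem 2.

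## Appendix: Omitted Proofs

**Proof of Lemma 1.** For nonzero nonnegative vectors $v,v'$,

$$|v|\,\Big|\frac v{|v|}-\frac{v'}{|v'|}\Big|\le|v-v'|+\big||v|-|v'|\big|\le2|v-v'|.$$

So the function $v\mapsto|v|f(v/|v|)$, extended by zero at the origin, is 4-Lipschitz. Apply this to $xM_h$ and $yM_h$, and sum using (1) over the histories at which $\sigma$ stops. For the last statement, take $f=\operatorname{dist}(\cdot,Z)$ and let $y$ range over $Z$. ∎

**Proof of Lemma 2.** Choose $v'$ of maximum mass subject to $0\le v'\le v$ and $v'G=0$. Let $S$ be the support of $v-v'$. By maximality, no nonzero nonnegative vector supported in $S$ is annihilated by $G$. Gordan's theorem of the alternative then gives a column $y$ with $(Gy)_k\ge1$ for all $k\in S$. Hence

$$|v-v'|\le(v-v')Gy\le|vG|\,\|y\|_\infty .$$

There are finitely many sets $S$, which gives $\kappa$. In the integer case, we may take the nonzero coordinates of $y$ to solve a nonsingular subsystem of order at most $j$, with right-hand side $\mathbf 1$. Cramer's rule gives $\|y\|_\infty\le(jR)^j$. ∎

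**Proof of Lemma 5.** For a unit vector $\nu\in\mathbb R^N$, let $S_m(x,\nu)=\max_\pi\langle\nu,\gamma_m(x,\pi)\rangle$. This is the support function of $F_m(x)$, and

$$\min_{v\in F_m(x)}\|\gamma-v\|_2=\max\Big\{0,\ \max_\nu\big(\langle\nu,\gamma\rangle-S_m(x,\nu)\big)\Big\}.$$

After an affine rescaling, $S_m(\cdot,\nu)$ is an $m$-stage value, as is $w_m^i$. Both are $O(1)$-Lipschitz, and by Theorem 1(b) both vary by at most $Cm^{-1/3}$ on $Z$. This proves (a).

For (b), let $y\in Z$ be nearest to $x$, and divide play from $y$ into blocks of $m$ stages. Every block starts in $Z$. So, for every profile and every $n$,

$$\langle\nu,\gamma_n(y,\pi)\rangle\le S_m(y,\nu)+Cm^{-1/3}+O(m/n).$$

Against any $\pi_{-i}$, let player $i$ best respond within each block. This single strategy gives, for every $n$,

$$\gamma^i_n(y,\pi)\ge w_m^i(y)-Cm^{-1/3}-m/n.$$

By (2), both bounds hold for every clock, with $m\omega_1$ in place of $m/n$. Replacing $y$ by $x$ changes each side by $O(|x-y|)$. Now let $\omega_1\to0$. Every point of $F(x)$ is then within $Cm^{-1/3}+O(|x-y|)$ of $F_m(x)$, and $w^i(x)\ge w^i_m(x)-Cm^{-1/3}-O(|x-y|)$. This proves (b). ∎
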